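# Constraint-based difference graph discovery under generic changes: identifiability and an exponential lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A difference graph records which direct effects differ between two populations. For linear structural causal models, the LDiffPC algorithm of Bystrova and Devijver learns it from equality tests of regression coefficients, assuming *diff-faithfulness*. We ask what is possible without this assumption. We consider two causally sufficient linear models with a common topological order. The first model and all noise variances are arbitrary, and only the vector of coefficient changes is generic. A changed edge can then pass the equality test for all but an exponentially small fraction of the conditioning sets, so LDiffPC fails however large the change is. We prove that equality tests nevertheless identify the skeleton and the v-structures of the difference graph. For fixed dimension, Gaussian noise, bounded parameters and changes drawn from a bounded density, this gives a uniformly consistent estimator. The price is exponential. Under diff-faithfulness, one test certifies that an edge is unchanged. Under generic changes this can require $2^{p-5}$ tests on $p$ variables, which is tight up to a factor $O(p^2)$.

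## 1 Introduction

When a system is observed in two populations, the mechanisms that differ are often of more interest than the system itself. Learning these differences directly has a particular appeal for regulated systems, such as gene networks. Effects along different paths may cancel in such systems, and methods that learn a whole causal graph exclude this by assuming faithfulness.

Bystrova and Devijver (2026) give this as an advantage of LDiffPC. Their algorithm deletes an edge as soon as some conditioning set makes a regression coefficient equal across the environments. It tolerates a cancellation in the first environment when the change breaks that cancellation. Its guarantee, however, rests on diff-faithfulness, and this assumption also restricts the part of the system that does not change.

For instance, let a treatment $X$ act on a biomarker $Y$, which feeds a clinical score $C$, and let a covariate $W$ affect both $Y$ and $C$. For suitable unchanged coefficients, the regression of $Y$ on $X$ and $C$ does not depend on the treatment effect at all (Example 1). No change in that effect breaks the equality, even when both distributions are faithful.

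We therefore assume nothing about the unchanged coefficients or the noise variances, and require only that the changes be generic. For causally sufficient linear models on $p$ variables with a common topological order, we obtain the following results.

- **Examples.** A changed edge is always revealed by at least $2^{p/2}-1$ of its $2^{p-2}$ conditioning sets, but it may be revealed by only $O(1.62^p)$ of them (Proposition 1).
- **A lower bound.** No rule that looks only at the tests between two variables can decide whether they are adjacent. With $k$ changed edges, justifying a single deletion can require $2^{k-3}$ tests, even on an instance where LDiffPC makes that deletion correctly from one equality (Theorem 1).
- **Identifiability.** Every ordering of the variables with the fewest changed regression coefficients gives the true skeleton and v-structures. The guarantee of LDiffPC is thus attainable without diff-faithfulness, using at most $\min\{2p^{k+3},p^22^{p-2}\}$ tests (Theorem 2). It is not enough for each change to be generic separately (Example 2).
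- **Uniform consistency.** For fixed $p$, Gaussian noise, bounded parameters and changes drawn from a bounded density, the error probability tends to zero uniformly over the models (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the negative results and Section 5 the identification result. Section 6 treats finite samples, and Section 7 lists open questions. The proofs are in the appendix.

## 2 Related work

The PC algorithm (Spirtes et al., 2000) assumes faithfulness, which holds when all parameters are generic. Faithfulness does not give uniform consistency (Robins et al., 2003), and the strong version that does is restrictive (Uhler et al., 2013). Mazaheri et al. (2026) relax faithfulness by using designed interventions.

For difference graphs, the DCI algorithm of Wang et al. (2018) deletes an edge when it finds an equality, and assumes that this never happens to a changed edge. Ruer et al. (2026) extend DCI and LDiffPC to time series. They replace diff-faithfulness by this adjacency condition together with an orientation condition. Ghoshal et al. (2019) and Malik et al. (2024) work with differences of precision matrices. The former assume invariant noise variances and a restricted faithfulness condition, and the latter impose conditions on the topological layers of the difference. Varıcı et al. (2021) estimate intervention targets under an interventional faithfulness condition. Our setting places no such condition on the unchanged system.

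The estimator we analyze follows known ideas. Raskutti and Uhler (2018) choose the ordering with the sparsest DAG. They show that this succeeds exactly when the true equivalence class is the unique sparsest one, which they take as an assumption. Ghassami et al. (2018) choose orderings with minimal changes across domains. Li et al. (2024) identify a single mean-shifted variable through permuted Cholesky decompositions. Our contribution is to prove the required uniqueness for every difference DAG, every unchanged system and almost every change.

Zhang et al. (2024) and Franquesa Monés et al. (2026) prove exponential lower bounds for independence tests by hiding a separating set, a device that we also use. Their bounds concern certifying that edges are *present*, since under faithfulness one test certifies an absence. Our bound concerns certifying an *absence*.

## 3 Preliminaries over difference DAGs

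### 3.1 Two linear SCMs

Let $V=\{1,\dots,p\}$. A linear structural causal model (SCM) $(B,\omega)$ consists of the equations
$$X_v=\sum_u B_{uv}X_u+\varepsilon_v,\qquad v\in V.$$
The graph of $B$ is acyclic, and the noises are independent and centered, with variances $\omega_v>0$. We consider two such models with a common, unknown topological order $\sigma$. Their *difference DAG* $\mathcal D$ has an edge $u\to v$ when $B^1_{uv}\ne B^2_{uv}$. We write $|\mathcal D|$ for its number of edges. The *pattern* of a DAG is its skeleton together with its v-structures (unshielded colliders).

Let $r^e_{xy\cdot Z}$ be the coefficient of $X_x$ in the regression of $X_y$ on $X_x$ and $X_Z$ in environment $e$. The *test* $(x,y,Z)$ reports whether $r^1_{xy\cdot Z}=r^2_{xy\cdot Z}$. The answer need not be symmetric in $x$ and $y$, so there are $p(p-1)2^{p-2}$ tests. Until Section 6 all answers are exact.

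Diff-faithfulness says that a test returns equality exactly when a graphical separation holds. We refer only to its consequence that every test between two vertices adjacent in $\mathcal D$ returns inequality. Following Ruer et al. (2026), we call this *diff-adjacency-faithfulness*.

### 3.2 Generic changes

**Definition 1 (Change model).** A *change model* is a tuple $\theta=(B,\omega^1,\omega^2,\mathcal D)$ such that the union of $\mathcal D$ and the graph of $B$ is acyclic. A vector $\delta\in\mathbb R^{\mathcal D}$, viewed as a matrix supported on $\mathcal D$, gives the environments
$$\mathcal M^1=(B,\omega^1),\qquad \mathcal M^2=(B+\delta,\omega^2).$$
We call $\delta$ *generic* if it has no zero coordinate and every test that returns equality at $\delta$ does so on all of $\mathbb R^{\mathcal D}$.

**Assumption 1 (Generic change).** The two environments come from a change model and a generic $\delta$.

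Regression coefficients are rational functions of $\delta$. Hence, for every $\theta$, the non-generic vectors lie in the zero set of a nonzero polynomial. Assumption 1 therefore holds almost surely when $\delta$ has a density, whatever $B$, $\omega^1$ and $\omega^2$ are. All generic $\delta$ give the same test answers, which we call the answers of $\theta$.

The assumption covers modified edges and added edges. By exchanging the environments, it also covers the removal of edges with generic weights.

## 4 Difference DAG and (conditional) equalities

### 4.1 Changes that equalities miss

Generic changes do not imply diff-faithfulness.

**Example 1.** With standard Gaussian noises, let
$$X=\varepsilon_X,\quad W=\varepsilon_W,\quad Y=tX+2W+\varepsilon_Y,\quad C=\gamma X+Y-W+\varepsilon_C,$$
where only $t$ differs between the environments. Then $C=(t+\gamma)X+\varepsilon_W+\varepsilon_Y+\varepsilon_C$, and
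$$Y=-\gamma X+C+(\varepsilon_W-\varepsilon_C).$$
The last term is uncorrelated with $X$ and $C$. Hence $r_{XY\cdot C}=-\gamma$ for every $t$, and this test makes LDiffPC delete the only edge of $\mathcal D$.

For $\gamma=0$ the reverse coefficient $r_{YX\cdot C}$ also vanishes for every $t$. For $\gamma=1$ the distribution is faithful to its DAG for all but finitely many $t$ (Appendix B).

One might hope that such conditioning sets are rare, so that a vote would correct the error. Say that $Z$ *reveals* $x\to y$ if $r^1_{xy\cdot Z}\neq r^2_{xy\cdot Z}$. Let $F_n$ be the Fibonacci numbers, with $F_1=F_2=1$.

**Proposition 1.** *Under Assumption 1, every edge of $\mathcal D$ is revealed by at least $2^{p/2}-1$ sets. For every odd $p\ge3$ there is a change model with $\omega^1=\omega^2$ and a single changed edge that, for every $\delta$, is revealed by at most $F_p=O(1.62^p)$ sets.*

### 4.2 The cost of deleting an edge

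An equality therefore no longer justifies a deletion. The next result measures how much more evidence can be needed.

**Theorem 1.** *Let $3\le k\le p-2$. There are a change model $\theta_0$ with $k$ changed edges and vertices $x,y,c$ such that the following hold under Assumption 1.*

1. *The model $\theta_0$ is diff-adjacency-faithful, $x$ and $y$ are not adjacent in its difference DAG, and both tests between $x$ and $y$ given $\{c\}$ return equality.*
2. *Let $Q$ be any set of fewer than $2^{k-3}$ tests. Some change model in which $x\to y$ changes agrees with $\theta_0$ on $Q$ and on all tests between $x$ and $y$.*
3. *Consider any adaptive randomized algorithm that sees only test answers and, in every change model, decides whether $x$ and $y$ are adjacent with error probability at most $1/3$. On $\theta_0$ it makes at least $2^{k-3}/3$ tests in expectation.*

*All the models used have unit noise variances in both environments.*

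For $k=p-2$, the bound in part 2 is $2^{p-5}$. By Theorem 2 below, the full list of tests always determines adjacency, so this bound is tight up to a factor $8p^2$. The lower bound persists if the residual variance tests of DCI are also allowed (Appendix C).

## 5 Ordering-based approach for discovering the difference DAG

Although adjacency cannot be decided pair by pair, it can be decided globally. For an ordering $\pi$ of $V$, let $\mathrm{Pr}(y)$ be the set of predecessors of $y$ in $\pi$.

**Definition 2.** The DAG $\mathcal D_\pi$ has an edge $x\to y$ if $x\in\mathrm{Pr}(y)$ and the test $(x,y,\mathrm{Pr}(y)\setminus\{x\})$ returns inequality.

Regressions along $\sigma$ return the structural coefficients, so $\mathcal D_\sigma=\mathcal D$. Other orderings can lose true edges. In Example 1, the ordering $(X,C,Y,W)$ loses $X\to Y$ but gains $X\to C$ and $X\to W$. The first lemma shows that a loss is always compensated.

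**Lemma 1.** *Under Assumption 1, for every $\pi$ and every $u\in V$, the number of neighbors of $u$ in $\mathcal D_\pi$ that follow $u$ in $\sigma$ is at least the number of children of $u$ in $\mathcal D$. In particular, $|\mathcal D_\pi|\ge|\mathcal D|$.*

The second lemma excludes ties with a wrong pattern.

**Lemma 2.** *Under Assumption 1, if $|\mathcal D_\pi|=|\mathcal D|$, then $\mathcal D_\pi$ and $\mathcal D$ have the same pattern.*

These lemmas justify a brute-force procedure: minimize $|\mathcal D_\pi|$ and return the pattern of a minimizer. When few edges change, most tests can be avoided. For $z\in S\subseteq V$, let $d(z,S)$ be the number of coefficients in the regression of $X_z$ on $X_{S\setminus\{z\}}$ that differ between the environments.

> **Algorithm 1.** For $j=0,1,2,\dots$, run Search$(V,j)$ until it completes an ordering $\pi$. Return the pattern of $\mathcal D_\pi$, closed under Meek's rules.
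>
> **Search$(S,j)$:**
> 1. If $S$ is empty, succeed.
> 2. Compute $d(z,S)$ for all $z\in S$, reusing stored test answers.
> 3. If $d(z,S)=0$ for some $z$, place one such $z$ last in $S$ and return Search$(S\setminus\{z\},j)$.
> 4. Otherwise, for each $z$ with $d(z,S)\le j$, place $z$ last in $S$ and try Search$(S\setminus\{z\},j-d(z,S))$. Fail if no choice succeeds.

**Theorem 2.** *Suppose that Assumption 1 holds and that test answers are exact. The output of Algorithm 1 has the skeleton and the v-structures of $\mathcal D$, and all its orientations are those of $\mathcal D$. The algorithm makes at most $\min\{2p^{k+3},\,p^22^{p-2}\}$ tests, where $k=|\mathcal D|$.*

Two natural weakenings of Assumption 1 make this conclusion unattainable.

**Example 2 (The changes must be jointly generic).** Take Example 1 with $\gamma=0$. Let $t=0$ in the first environment and draw $t$ from a density in the second. The same two Gaussian distributions are generated by
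$$X=\varepsilon_X,\quad C=tX+\varepsilon'_C,\quad Y=C+\varepsilon'_Y,\quad W=-\tfrac t3X+\tfrac12Y-\tfrac16C+\varepsilon'_W,$$
with invariant noise variances $1,3,2,\frac16$. The difference DAG is now $C\leftarrow X\to W$, and each of its two changes has a density. If only the individual changes are required to have densities, no method can recover the skeleton, even from the exact distributions.

**Example 3 (The generic values cannot be split between the environments).** We adapt Figure 2(b) of Bystrova and Devijver (2026). The only edge of the first environment is $X\to Z$. The only edge of the second is either $Z\to Y$ or $Y\to Z$. In both cases, and for all nonzero weights, a test returns equality exactly when it is between $X$ and $Y$. Equality tests therefore cannot tell whether $\mathcal D$ has a v-structure.

## 6 Testing conditional equalities

Given $n$ independent observations from each environment, declare equality when the two least squares estimates differ by at most $n^{-1/4}$. Apply the brute-force procedure to these answers.

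**Theorem 3.** *Fix $p$ and $\kappa\ge1$. Consider all change models with Gaussian noise, $|B_{uv}|\le\kappa$ and $\omega^e_v\in[1/\kappa,\kappa]$. Let $\delta$ be drawn from any density on $[-\kappa,\kappa]^{\mathcal D}$ that is bounded by $\kappa$. As $n\to\infty$, the probability, over $\delta$ and the data, of returning a wrong pattern tends to zero uniformly over these models and densities.*

No strong faithfulness margin is imposed. The theorem averages over $\delta$ and takes the worst case over everything else, so it does not conflict with Robins et al. (2003). For $\kappa\ge2$ the class contains Example 1, on which LDiffPC fails even with exact answers.

## 7 Conclusion

In causally sufficient linear models with a common order, generic changes suffice for equality tests to identify the pattern of the difference DAG. The deletion rule of LDiffPC cannot achieve this, and any method based on these tests that does achieve it may need exponentially many of them to justify one deletion.

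Several questions remain open. For small $k$ there is a gap between $2^{k-3}$ and $2p^{k+3}$ tests. The optimal base in Proposition 1 lies between $\sqrt2$ and the golden ratio. Theorem 3 gives no rate. Finally, we do not claim that Meek's rules give all identifiable orientations.

# Supplementary material

## A Perturbation formulas

Regression coefficients depend only on covariances, so Appendices A–E need the noises only to be uncorrelated.

For a linear SCM, equip the span of $X_1,\dots,X_p$ with the covariance inner product. Both $(X_v)$ and $(\varepsilon_v)$ are bases of this space. Write $[h]_x$ for the coefficient of $X_x$ in $h$, and $\operatorname{supp}h=\{x:[h]_x\ne0\}$. Let $P_S$ be the orthogonal projection onto the span of $X_S$, and let $\rho_{y|S}=X_y-P_SX_y$. For $y\notin S$,
$$y\in\operatorname{supp}\rho_{y|S}\subseteq S\cup\{y\},\qquad \langle\rho_{y|S},X_y\rangle>0. \tag{1}$$

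**Lemma 3.** *Fix $u$ and let $\ell=\sum_v\lambda_v\varepsilon_v/\omega_v$, where $v$ ranges over the vertices after $u$ in $\sigma$. Put $a_x=\langle X_x,\ell\rangle$, and add $t\lambda_v$ to each $B_{uv}$. With all inner products and projections taken at $t=0$, the following hold.*

*(a) The new variables are $X(t)=X+t\,a\,X_u$.*

*(b) If $u\in S$ and $y\notin S$, then in the regression of $y$ on $S$ only the coefficient of $u$ moves. It moves by $t\langle\rho_{y|S},\ell\rangle$.*

*(c) Suppose that $X_u$ is uncorrelated with the other variables, $t\ne0$ and $u\notin Z\cup\{x,y\}$. Then $r_{xy\cdot Z}$ moves by a positive multiple of $\langle\rho_{x|Z},\ell\rangle\langle\rho_{y|Z\cup\{x\}},\ell\rangle$.*

*(d) Suppose that $u\notin S$ and $P_S\ell\ne0$. If the coefficient of $x\in S$ in the regression of $u$ on $S$ does not depend on $t$, then $[P_SX_u]_x=[P_S\ell]_x=0$.*

*Proof.* (a) Taking the inner product of the structural equations with $\ell$ gives $a_v=\sum_wB_{wv}a_w+\lambda_v$, where $\lambda_v=0$ unless $v$ follows $u$ in $\sigma$. Also $a_u=0$. Hence $X(t)$ solves the new equations.

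(b) Write $\rho_{y|S}=X_y-\beta^\top X_S$. Then
$$\rho_{y|S}=X(t)_y-\beta^\top X(t)_S-t\langle\rho_{y|S},\ell\rangle X(t)_u.$$
Since $u\in S$, the vectors $X(t)_S$ and $X_S$ have the same span. So this is also the new residual.

(c) Let $S=Z\cup\{x\}$, $\Sigma=\operatorname{Cov}(X_S)$ and $s=t^2\operatorname{Var}X_u$. Let $\beta$ be the coefficient vector of $y$ on $S$. Outside $u$, the covariance matrix gains $s\,aa^\top$. By the Sherman–Morrison formula, $\beta$ moves by
$$\frac{s\,(a_y-\beta^\top a_S)}{1+s\,a_S^\top\Sigma^{-1}a_S}\;\Sigma^{-1}a_S .$$
Here $a_y-\beta^\top a_S=\langle\rho_{y|S},\ell\rangle$ and $(\Sigma^{-1}a_S)_x=\langle\rho_{x|Z},\ell\rangle/\|\rho_{x|Z}\|^2$.

(d) Let $s=\operatorname{Var}X_u$. Write $X_S=bX_u+\eta$, where $\eta\perp X_u$ has covariance $\Psi\succ0$. Then $X(t)_S=b_tX_u+\eta$ with $b_t=b+ta_S$. The coefficient vector of $u$ on $S$ is
$$\frac{\Psi^{-1}b_t}{s^{-1}+b_t^\top\Psi^{-1}b_t}.$$
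Since $a_S\ne0$, this vector tends to zero as $t\to\infty$. A constant coordinate is therefore zero for all $t$, so $(\Psi^{-1}b)_x=(\Psi^{-1}a_S)_x=0$. Taking $t=0$ gives $[P_SX_u]_x=0$.

The coefficient vector of $P_S\ell$ is $(\Psi+s\,bb^\top)^{-1}a_S$. This is a linear combination of $\Psi^{-1}a_S$ and $\Psi^{-1}b$, so $[P_S\ell]_x=0$. ∎

Our constructions are *hub models*. In a hub model $\omega^1=\omega^2$, a vertex $x$ is isolated in $\mathcal M^1$, and $\mathcal D=\{x\to v:v\in T\}$. For $z\ne x$ and $Z\subseteq V\setminus\{x,z\}$, call $(z,Z)$ *silent* if, in $\mathcal M^1$, the residual $\rho_{z|Z}$ is orthogonal to $\varepsilon_v$ for every $v\in T$.

**Lemma 4.** *In a hub model with generic $\delta$:*

1. *a test with $x$ in its conditioning set returns equality;*
2. *each of $(x,z,Z)$ and $(z,x,Z)$ returns equality if and only if $(z,Z)$ is silent;*
3. *a test $(z,z',Z)$ not involving $x$ returns equality if and only if $(z,Z)$ or $(z',Z\cup\{z\})$ is silent.*

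*Proof.* A test returns equality at a generic $\delta$ exactly when it does so for all $\delta$. Lemma 3(b) gives part 1 and the claim for $(x,z,Z)$. Both coefficients between $x$ and $z$ are zero in $\mathcal M^1$. In $\mathcal M^2$ they vanish together, since both are positive multiples of the same partial covariance. This gives part 2.

Part 3 follows from Lemma 3(c), because a product of two linear forms in $\delta$ vanishes identically only if one of them does. ∎

## B Proofs for Example 1 and Proposition 1

**Faithfulness in Example 1 for $\gamma=1$.** Partial covariances are rational in $t$. It suffices to show that none vanishes identically except $\operatorname{Cov}(X,W)$, which corresponds to a d-separation.

The covariance matrix of $(W,Y,C)$ given $X$, and its unconditional covariance matrix at $t=0$, are
$$\begin{pmatrix}1&2&1\\2&5&3\\1&3&3\end{pmatrix}=\begin{pmatrix}6&-3&1\\-3&2&-1\\1&-1&1\end{pmatrix}^{-1},\qquad
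\begin{pmatrix}1&2&1\\2&5&3\\1&3&4\end{pmatrix}=2\begin{pmatrix}11&-5&1\\-5&3&-1\\1&-1&1\end{pmatrix}^{-1}.$$
No entry is zero, which settles the pairs not containing $X$. For the other pairs, the coefficients of $X$ are as follows.

| Response | Conditioning sets | Coefficients of $X$ |
|---|---|---|
| $W$ | $\emptyset,\ Y,\ C,\ YC$ | $0,\ -2t/5,\ -(t+1)/3,\ (1-2t)/6$ |
| $Y$ | $\emptyset,\ W,\ C,\ WC$ | $t,\ t,\ -1,\ (t-1)/2$ |
| $C$ | $\emptyset,\ W,\ Y,\ WY$ | $t+1,\ t+1,\ 1+2t/5,\ 1$ |

Only the first vanishes identically. ∎

**Proof of Proposition 1.** Let $x\to y$ be in $\mathcal D$, and let $A$ be the set of $\sigma$-predecessors of $y$ other than $x$. Work in $\mathcal M^2$ and put $\rho=\rho_{y|Z\cup\{x\}}$. By Lemma 3(b), $r^2_{xy\cdot Z}$ has slope $\langle\rho,\varepsilon_y\rangle/\operatorname{Var}\varepsilon_y$ in $\delta_{xy}$.

If $Z\subseteq A$, the slope is $1$. If $Z\supseteq A$, then $\rho$ is also the residual of $\varepsilon_y$, so $\langle\rho,\varepsilon_y\rangle=\|\rho\|^2>0$. By genericity all these sets reveal the edge. Their number is $2^{|A|}+2^{p-2-|A|}-1\ge2^{p/2}-1$.

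For the construction, let $p=2m+1$. Take independent standard Gaussian variables $\zeta,\eta_1,\dots,\eta_m,\nu_1,\dots,\nu_{m-1}$, and put $\nu_0=\nu_m=0$. Define
$$C_i=\eta_i+\nu_i-\nu_{i-1},\qquad M_i=\zeta+\eta_1+\dots+\eta_i,\qquad Y=M_m .$$
The $2m$ variables $C_1,\dots,C_m,Y,M_1,\dots,M_{m-1}$ are linearly independent. Indeed, they determine $\zeta=Y-\sum_iC_i$, then the $\eta_i$, then the $\nu_i$. Successive regressions in this order make them a linear SCM in which the noise of $Y$ is $\zeta$.

Add a hub $x$ with $T=\{Y\}$. By Lemma 3(b), $Z$ can reveal the edge only if $\rho_{Y|Z}\not\perp\zeta$.

Suppose that $M_i\in Z$ and $C_i\notin Z$. Let $\mathcal L$ be the span of $\zeta,\eta_1,\dots,\eta_i,\nu_1,\dots,\nu_{i-1}$.

- The space $\mathcal L$ contains $C_j$ for $j<i$ and $M_j$ for $j\le i$.
- The space $\mathcal L^\perp$ contains $C_j$ and $M_j-M_i$ for $j>i$.

So the span of $Z$ is the sum of a subspace of $\mathcal L$ containing $M_i$ and a subspace of $\mathcal L^\perp$. Since $Y-M_i\in\mathcal L^\perp$, we get $\rho_{Y|Z}\in\mathcal L^\perp$, and $Z$ does not reveal the edge. The same argument applies when $M_i\in Z$ and $C_{i+1}\notin Z$, after adding $\nu_i$ to $\mathcal L$.

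In the sequence $C_1,M_1,C_2,\dots,M_{m-1},C_m$, mark each $M_i\in Z$ and each $C_i\notin Z$. A revealing set has no two consecutive marks. A sequence of length $p-2$ has $F_p$ such markings. ∎

## C Proof of Theorem 1

We may assume $p=k+2$. For larger $p$, add variables that are isolated in both environments. Such a variable can be dropped from any conditioning set, and a test with it as response or regressor always returns equality.

Let $V=\{x,y,c,w\}\cup U$ with $|U|=k-2$. We define hub models with hub $x$ and unit noise variances by giving $\mathcal M^1$ and $T$.

**The model $\theta_0$.** Let $T=U\cup\{c,w\}$ and
$$X_j=\varepsilon_j\ (j\in U),\qquad X_c=\varepsilon_c,\qquad X_y=X_c+\varepsilon_y,\qquad X_w=X_y+\varepsilon_w .$$

**The models $\theta[S]$, for $S\subseteq U$.** Let $T=U\cup\{y\}$ and
$$X_j=\varepsilon_j\ (j\in S),\qquad X_w=\varepsilon_w+\sum_{j\in S}\varepsilon_j,\qquad X_y=2\varepsilon_w+\varepsilon_y,$$
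$$X_c=\varepsilon_w+\varepsilon_y+\varepsilon_c,\qquad X_j=\varepsilon_w+\varepsilon_c+\varepsilon_j\ (j\in U\setminus S).$$
This system is unitriangular in the order $(S,w,y,c,U\setminus S)$, so it is a linear SCM.

**Silent pairs.** Put $R=X_y-X_c$. It equals $\varepsilon_y$ in $\theta_0$ and $\varepsilon_w-\varepsilon_c$ in $\theta[S]$. In every model, $R$ is orthogonal to $X_c$ and $X_U$, and is not orthogonal to $X_w$. By (1), $\rho_{z|Z}$ is a multiple of $R$ if and only if
$$z=y,\qquad c\in Z,\qquad w\notin Z. \tag{2}$$
The silent pairs of $\theta_0$ are thus exactly those in (2). With Lemma 4, this proves part 1.

In $\theta[S]$, a pair is silent if and only if $\rho=\rho_{z|Z}$ lies in the span of $\varepsilon_w$ and $\varepsilon_c$, that is,
$$\rho=\alpha\varepsilon_w+\beta R=\alpha\Big(X_w-\sum_{j\in S}X_j\Big)+\beta(X_y-X_c).$$
The case $\alpha=0$ gives (2). Suppose that $\alpha\ne0$. By (1), $S\cup\{w\}\subseteq Z\cup\{z\}$ and $z\notin U\setminus S$. For $j\in U\setminus S$ we have $\langle\rho,X_j\rangle=\alpha\ne0$, so $j\notin Z$. Every additional silent pair therefore satisfies
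$$(Z\cup\{z\})\cap U=S. \tag{3}$$

No additional silent pair has $z=y$. Otherwise $w\in Z$, so $0=\langle\rho,X_w\rangle=\alpha+\beta$. Then $\rho=\alpha\varepsilon_c\perp X_y$, which contradicts (1).

**Parts 2 and 3.** By Lemma 4, every $\theta[S]$ agrees with $\theta_0$ on all tests between $x$ and $y$. Any test depends on at most two pairs. By (3), it distinguishes $\theta_0$ from $\theta[S]$ for at most two of the $2^{k-2}$ sets $S$. This proves part 2.

For part 3, let $q$ be the expected number of tests on $\theta_0$. Draw $S$ uniformly, and run the algorithm on $\theta_0$ and $\theta[S]$ with the same random bits. The two runs differ with probability at most $2q/2^{k-2}$. Their outputs must differ with probability at least $1/3$. Hence $q\ge2^{k-3}/3$. ∎

**Residual variance tests.** By the proof of Lemma 3(b), the residual variance of $z$ given $Z\cup\{x\}$ is invariant. Removing $x$ from the regressors preserves the invariance exactly when $(z,Z)$ is silent. The residual variance of $x$ given $Z$ is invariant exactly when $(z,\emptyset)$ is silent for all $z\in Z$, and the only silent pair of this form is $(w,\emptyset)$ in $\theta[\emptyset]$. Each variance test thus distinguishes $\theta_0$ from at most one $\theta[S]$, and the bounds are unchanged.

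## D Proofs of Lemmas 1 and 2

A *family* $\mathcal F=(B,\omega,\mathcal D)$ is the set of SCMs $(B+\delta,\omega)$ with $\delta\in\mathbb R^{\mathcal D}$, all compatible with an order $\sigma$. Let $\Gamma_\pi(\mathcal F)$ have an edge $x\to y$ when $x\in\mathrm{Pr}(y)$ and the coefficient of $x$ in the regression of $y$ on $\mathrm{Pr}(y)$ is not constant on $\mathcal F$.

Under Assumption 1, $\Gamma_\pi(B,\omega^2,\mathcal D)\subseteq\mathcal D_\pi$. It therefore suffices to prove both lemmas for $\Gamma_\pi$ and an arbitrary family. Indeed, Lemma 1 passes to the larger graph, and $|\mathcal D_\pi|=|\mathcal D|$ then forces $\mathcal D_\pi=\Gamma_\pi$.

Translating $\delta$ does not alter the family, so assume that $B_{uv}\ne0$ on $\mathcal D$. Inner products, parents $\mathrm{Pa}$ and children $\mathrm{Ch}$ refer to the SCM $(B,\omega)$. We use the following notation.

- $T_u$ is the set of children of $u$ in $\mathcal D$, and $L_u=\operatorname{span}\{\varepsilon_v:v\in T_u\}$.
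- $N(u)$ is the set of neighbors of $u$ in $\Gamma_\pi$, and $C(u)$ consists of those that follow $u$ in $\sigma$.
- $f_y=\rho_{y|\mathrm{Pr}(y)}$.

The space $L_u$ is orthogonal to $X_u$ and to every variable before $u$ in $\sigma$. Parts (b) and (d) of Lemma 3 give two facts.

**(F1)** If $y$ follows $u$ in $\pi$ and $y\notin N(u)$, then $f_y\perp L_u$.

**(F2)** If $P_{\mathrm{Pr}(u)}L_u\ne\{0\}$, then $P_{\mathrm{Pr}(u)}X_u$ and all elements of $P_{\mathrm{Pr}(u)}L_u$ are supported in $N(u)$.

### D.1 Proof of Lemma 1

We show that $|C(u)|\ge|T_u|$. Let $m=\dim P_{\mathrm{Pr}(u)}L_u$.

*Neighbors before $u$ in $\pi$.* Suppose that $h=P_{\mathrm{Pr}(u)}\ell$, with $\ell\in L_u$, has zero coordinates on $C(u)$. By (F2), $h$ is supported on vertices before $u$ in $\sigma$. Hence $\|h\|^2=\langle h,\ell\rangle=0$. The coordinates on $C(u)\cap\mathrm{Pr}(u)$ thus define an injective linear map on a space of dimension $m$, and $|C(u)\cap\mathrm{Pr}(u)|\ge m$.

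*Neighbors after $u$ in $\pi$.* The elements of $L_u$ orthogonal to $X_{\mathrm{Pr}(u)}$ form a space of dimension $|T_u|-m$, and they are also orthogonal to $X_u$. Impose orthogonality to each later variable $X_y$, in the order $\pi$. Each step lowers the dimension by at most one, and the final dimension is zero. Call $y$ a *pivot* if the dimension drops at $y$. There are exactly $|T_u|-m$ pivots.

At a pivot, some $\ell\in L_u$ is orthogonal to $X_{\mathrm{Pr}(y)}$ and satisfies $\langle\ell,f_y\rangle=\langle\ell,X_y\rangle\ne0$. So $y$ follows $u$ in $\sigma$, and $y\in N(u)$ by (F1). Every pivot therefore lies in $C(u)$.

The two counts give $|C(u)|\ge|T_u|$. Summing over $u$ gives $|\Gamma_\pi|\ge|\mathcal D|$. ∎

### D.2 The last vertex

Let $z$ be last in $\pi$, and let $K=\{z\}\cup\mathrm{Ch}(z)$. The vector
$$\varphi=\frac{\varepsilon_z}{\omega_z}-\sum_{c\in\mathrm{Ch}(z)}B_{zc}\frac{\varepsilon_c}{\omega_c} \tag{4}$$
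satisfies $\langle\varphi,\varepsilon_v\rangle=[\varepsilon_v]_z$ for all $v$, and hence $\langle\varphi,h\rangle=[h]_z$ for all $h$. It is therefore a nonzero multiple of $f_z$. We record three more facts.

**(F3)** If $u\notin N(z)\cup\{z\}$, then $K\cap T_u=\emptyset$.

This follows from (F1) and (4).

**(F4)** If $z\in C(u)$ and $|C(u)|=|T_u|$, then $K\subseteq T_u$.

Equality in Section D.1 makes $z$ a pivot for $u$. So $L_u$ contains a nonzero vector orthogonal to $X_{V\setminus\{z\}}$, which means that $\varphi\in L_u$.

**(F5)** If $T_z\ne\emptyset$, then $\varphi$ and all $\varepsilon_c$ with $c\in T_z$ are supported in $N(z)\cup\{z\}$. In particular, $T_z\subseteq C(z)$.

Here (F2) applies to $z$, because $\langle\varepsilon_c,X_c\rangle\ne0$ and $c\in\mathrm{Pr}(z)$. It gives the claim for $f_z=X_z-P_{\mathrm{Pr}(z)}X_z$. Each $\varepsilon_c$ is the sum of $P_{\mathrm{Pr}(z)}\varepsilon_c$ and a multiple of $f_z$, which gives the rest.

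We also need to marginalize a vertex. Write $\mathcal D-z$ for $\mathcal D$ with $z$ deleted.

**Lemma 5.** *Suppose that $T_z=\emptyset$ and that all vertices of $K$ have the same set $A$ of parents in $\mathcal D$. Consider the members of $\mathcal F$ with $\delta_{uz}=0$ for all $u$. Their marginals on $V\setminus\{z\}$ have exactly the covariance matrices of a family $(B',\omega',\mathcal D-z)$ compatible with $\sigma$. The matrix $B'$ depends on $\omega$ only through the ratios $\omega_c/\omega_z$, $c\in K$. If $A=\emptyset$, the parameter $\delta$ is unchanged.*

*Proof.* For $c\in\mathrm{Ch}(z)$, put
$$\eta_c=\varepsilon_c+B_{zc}\varepsilon_z=X_c-\sum_{u\ne z}(B_{uc}+\delta_{uc}+B_{uz}B_{zc})X_u .$$
Orthogonalize these variables in the order $\sigma$, obtaining $\varepsilon'_c=\eta_c+\sum_{c'<_\sigma c}g_{c'c}\eta_{c'}$. Neither the $g_{c'c}$ nor the variances of the $\varepsilon'_c$ depend on $\delta$. The $g_{c'c}$ depend on $\omega$ only through the stated ratios.

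Put $\varepsilon'_v=\varepsilon_v$ for $v\notin K$. The $\varepsilon'_v$ are uncorrelated, and each equals $X_v$ minus a combination of $\sigma$-earlier variables other than $X_z$. They therefore define a linear SCM on $V\setminus\{z\}$. In the equation of $c\in\mathrm{Ch}(z)$, the parameter appears only through
$$\delta'_{uc}=\delta_{uc}+\sum_{c'<_\sigma c}g_{c'c}\delta_{uc'},\qquad u\in A.$$
This is an invertible linear change of parameters. ∎

### D.3 Proof of Lemma 2

We use induction on $p$, the case $p=1$ being trivial. Suppose that $|\Gamma_\pi|=|\mathcal D|$, so that $|C(u)|=|T_u|$ for all $u$. Let $A=N(z)\setminus C(z)$. By (F4), $\mathcal D$ contains every edge from $A$ to $K$. Together with (F3), this shows that $A$ is exactly the set of parents of $z$ in $\mathcal D$.

We establish three claims.

1. $C(z)=T_z$.
2. Each $c\in T_z$ is adjacent in $\Gamma_\pi$ to the other vertices of $T_z$, and $\mathrm{Pa}(c)\subseteq A\cup T_z\cup\{z\}$.
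3. Some family $\mathcal F'$ with edge set $\mathcal D-z$ consists of marginals of members of $\mathcal F$.

*Case $T_z=\emptyset$.* Then $C(z)=\emptyset$, so claims 1 and 2 hold. By (F3) and (F4), every vertex of $K$ has parent set $A$ in $\mathcal D$. Lemma 5 gives claim 3.

*Case $T_z\ne\emptyset$.* By (F5) and $|C(z)|=|T_z|$, claim 1 holds. Since $\operatorname{supp}\varepsilon_c=\{c\}\cup\mathrm{Pa}(c)$, (F5) also gives the inclusion in claim 2.

By (F5) and (4), the vector
$$\frac{\varepsilon_z}{\omega_z}-\sum_{c\in\mathrm{Ch}(z)\setminus T_z}B_{zc}\frac{\varepsilon_c}{\omega_c}$$
is supported in $A\cup T_z\cup\{z\}$. If $\mathrm{Ch}(z)\setminus T_z$ were nonempty, its $\sigma$-last element would belong to the support but not to this set. Hence $\mathrm{Ch}(z)=T_z$, and then $\mathrm{Pa}(z)\subseteq A$. All edges out of $z$ are thus in $\mathcal D$. Setting their coefficients to zero and deleting $z$ gives claim 3.

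It remains to show that any two vertices $x,y\in T_z$, with $x$ before $y$ in $\pi$, are adjacent in $\Gamma_\pi$. Consider a member of $\mathcal F$ in which all edges from $A$ to $K$ and all edges out of $z$ have coefficient zero. In this member $X_z$ is uncorrelated with the other variables, and $X_c\in L_z$ for every $c\in T_z$.

Let $Z=\mathrm{Pr}(y)\setminus\{x\}$. The linear forms $\ell\mapsto\langle\rho_{x|Z},\ell\rangle$ and $\ell\mapsto\langle\rho_{y|Z\cup\{x\}},\ell\rangle$ are nonzero on $L_z$, as (1) shows for $\ell=X_x$ and $\ell=X_y$ respectively. So their product is nonzero for some $\ell\in L_z$. By Lemma 3(c), $r_{xy\cdot Z}$ is not constant on $\mathcal F$. This completes claim 2.

*Induction step.* By claim 1, $z$ has the same neighbors in $\Gamma_\pi$ and in $\mathcal D$, so $|\Gamma_\pi-z|=|\mathcal D-z|$. Let $\pi'$ be $\pi$ without $z$. Claim 3 gives $\Gamma_{\pi'}(\mathcal F')\subseteq\Gamma_\pi-z$, and Section D.1 applied to $\mathcal F'$ forces equality. By induction, $\Gamma_\pi-z$ and $\mathcal D-z$ have the same pattern. In particular, $\Gamma_\pi$ and $\mathcal D$ have the same skeleton.

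Finally, we compare the v-structures that contain $z$. In $\Gamma_\pi$ the vertex $z$ is last, so these correspond to the nonadjacent pairs in $A\cup T_z$. Each vertex of $T_z$ is adjacent to all other vertices of this set, so they correspond to the nonadjacent pairs in $A$. These pairs also give exactly the v-structures of $\mathcal D$ with collider $z$. Every collider $z\to c\leftarrow u$ of $\mathcal D$ is shielded, by claim 2. The two patterns therefore coincide. ∎

## E Proof of Theorem 2

A successful call Search$(V,j)$ produces an ordering with $|\mathcal D_\pi|\le j$. By Lemma 1, no call with $j<k$ succeeds. We show by induction on $p$ that the call with $j=k$ succeeds. The case $p=1$ is trivial.

Suppose first that step 3 selects a vertex $z$, so that $d(z,V)=0$. Apply Section D.2 to $(B,\omega^2,\mathcal D)$ and any ordering ending in $z$. Then $N(z)=\emptyset$, so $T_z=\emptyset$ by (F5), and no edge of $\mathcal D$ enters $K$ by (F3).

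The noises $\varepsilon_v$, $v\in K$, are thus given by the same linearly independent forms in $X$ in both environments. The regression of $z$ on the other variables is invariant, so the two versions of (4) are proportional as forms in $X$. Hence the vectors $\omega^1$ and $\omega^2$ are proportional on $K$. By Lemma 5 with $A=\emptyset$, the marginals on $V\setminus\{z\}$ form a change model with the same $k$ edges and the same $\delta$. This $\delta$ is still generic, since every test of the marginal model is a test of the original one. The induction hypothesis applies.

Otherwise step 4 is used. Let $z$ be last in $\sigma$. Then $d(z,V)$ is the number of parents of $z$ in $\mathcal D$. Deleting $z$ leaves a change model with $k-d(z,V)$ edges and a generic change, so this branch succeeds by induction.

The algorithm therefore finds an ordering with $|\mathcal D_\pi|=k$, and Lemma 2 gives the correct pattern. Meek's rules add only orientations shared by all DAGs with that pattern (Meek, 1995), so these orientations hold in $\mathcal D$.

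Each use of step 4 lowers $j$ by at least one. For $p\ge2$, the recursion of Search$(V,j)$ thus has at most $p^j$ leaves. Each root-to-leaf path has at most $p$ calls that perform tests, and each call makes at most $p^2$ of them. The total is at most $\sum_{j\le k}p^{j+3}\le2p^{k+3}$. Since answers are stored, it is also at most $p(p-1)2^{p-2}$. ∎

## F Proof of Theorem 3

Suppose the claim fails. Then there are sample sizes $n_j\to\infty$, models $\theta_j$ and densities whose error probabilities stay above a positive constant. Passing to a subsequence, we may assume that the $\theta_j$ share $\mathcal D$ and $\sigma$ and converge to a change model $\theta$.

Let $e_j(\delta)$ be the error probability under $\theta_j$, given $\delta$. The overall error probability is at most
$$\kappa\int_{[-\kappa,\kappa]^{\mathcal D}}e_j(\delta)\,d\delta,$$
where the domain is a single point of unit mass if $\mathcal D$ is empty.

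Fix a $\delta$ that is generic for $\theta$. Let $\mathcal D_\pi$ refer to $(\theta,\delta)$, and let $\widehat{\mathcal D}_\pi$ be the graph computed from the data. The covariance matrices under $(\theta_j,\delta)$ converge to positive definite limits. So each of the finitely many estimated coefficients is within $O_P(n_j^{-1/2})$ of its population value under $(\theta_j,\delta)$. With probability tending to one, both of the following hold.

- Every equality that fails under $(\theta,\delta)$ is rejected. Hence $\widehat{\mathcal D}_\pi\supseteq\mathcal D_\pi$ for all $\pi$.
- Every test along $\sigma$ of a pair outside $\mathcal D$ is accepted, since that equality is exact under $(\theta_j,\delta)$. Hence $\widehat{\mathcal D}_\sigma=\mathcal D$.

On this event, Lemma 1 shows that any minimizer $\pi$ satisfies
$$|\mathcal D|\le|\mathcal D_\pi|\le|\widehat{\mathcal D}_\pi|\le|\mathcal D|.$$
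So $\widehat{\mathcal D}_\pi=\mathcal D_\pi$, and Lemma 2 shows that its pattern is correct. Thus $e_j(\delta)\to0$ for almost every $\delta$. By dominated convergence the integral tends to zero, a contradiction. ∎
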